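\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1}}
\DeclareMathOperator{\re}{Re}

\title[Two coupled heat equations and measurable sets]
{Impulse approximate controllability from measurable sets for two coupled heat equations with dynamic boundary conditions: close versus distant diffusivities}
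\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider two heat equations with constant diffusivities and dynamic boundary conditions, coupled by a matrix potential, in dimension $n\ge2$. We show that their controllability from sets of positive measure depends on the ratio of the diffusivities. If the ratio is close enough to $1$, then for every bounded potential an interior H\"older observation estimate holds at one time from any set of positive measure, and one impulse acting on both components in such a set controls the system approximately. If the ratio is large enough, there is a smooth time-dependent potential for which both components of a nonzero solution vanish on a set of nearly full measure in space-time. Approximate and null controllability from sets of nearly full measure then fail, for impulsive as well as distributed controls. The two bounds on the ratio depend only on $n$.
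\end{abstract}

\maketitle

\section{Introduction}
Two heat equations coupled by a reaction term describe two species spreading in one medium at different speeds. Dynamic boundary conditions appear when the species can also accumulate and diffuse on the wall. We are interested in the way the two speeds affect the control of such a system.

Let $\Omega\subset\R^n$ be a bounded domain with smooth boundary $\Gamma$, let $0<\tau<T$ and $Q_T=(0,T)\times\Omega$. We set
\[
D=\operatorname{diag}(d_1,d_2),\qquad d_1\ge d_2>0,\qquad \kappa=d_1/d_2 .
\]
Given $V\in L^\infty(Q_T;\R^{2\times2})$ and a measurable set $\omega\subset\Omega$, we study the system
\begin{equation}\label{ctrl}
\begin{cases}
\partial_t\psi-D\Delta\psi=V\psi, & \text{in } ((0,T)\setminus\{\tau\})\times\Omega,\\
\partial_t\psi_\Gamma-D\Delta_\Gamma\psi_\Gamma+D\partial_\nu\psi=0,\quad \psi_\Gamma=\psi_{|\Gamma}, & \text{on } ((0,T)\setminus\{\tau\})\times\Gamma,\\
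\psi(\tau)=\psi(\tau^-)+\mathbf 1_\omega h,\quad \psi_\Gamma(\tau)=\psi_\Gamma(\tau^-),\\
(\psi,\psi_\Gamma)(0)=(\psi^0,\psi^0_\Gamma).
\end{cases}
\end{equation}
Here $\psi$ and the control $h$ take values in $\R^2$, $\Delta_\Gamma$ is the Laplace--Beltrami operator and $\partial_\nu$ the outer normal derivative. Both components are controlled, so no Kalman-type condition is involved.

For one equation without potential and an open set $\omega$, Chorfi, El Guermai, Maniar and Zouhair proved an observation estimate at one time and deduced null approximate impulse controllability, in convex domains \cite{CEMZ} and then in general ones \cite{CEMZ2}. They use the Carleman commutator method of \cite{Ph,BP}, in which a frequency function satisfies $\cN'\le(1+C_0)\cN/\Upsilon+\cdots$, where $\Upsilon$ is essentially the remaining time. A loss $C_0\in(0,1)$ does no harm when $\omega$ is open, and this tolerance allows the method to treat unequal diffusivities \cite{DP}. Likewise, adding the Carleman estimates of \cite{MMS} for the two components gives null controllability by distributed controls in open sets, for every $\kappa$.

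Sets of positive measure, which are needed for the bang-bang property, are more delicate. Observability from such sets was obtained through analyticity in \cite{AEWZ,EMZ}, and for autonomous strongly coupled systems in \cite{FWYZ,CL}. For a single heat equation with a bounded potential depending on $t$ and $x$, it was proved recently by Zhu \cite{Zh} in dimension one and by Wang and Zhang \cite{WZ} in all dimensions. The proof in \cite{WZ} rests on the monotonicity of the frequency \cite{Po,EFV}, that is, on the case $C_0=0$.

It is natural to ask whether the loss $C_0$ is also harmless for measurable sets. The answer is yes when the diffusivities are close and no when they are far apart. Our key result concerns the solutions $U=(u,u_\Gamma)$ of
\begin{equation}\label{free}
\begin{cases}
\partial_tu-D\Delta u=Vu, & \text{in } Q_T,\\
\partial_tu_\Gamma-D\Delta_\Gamma u_\Gamma+D\partial_\nu u=0,\quad u_\Gamma=u_{|\Gamma}, & \text{on } (0,T)\times\Gamma,
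\end{cases}
\end{equation}
in the space $\mathbb L^2=L^2(\Omega;\R^2)\times L^2(\Gamma;\R^2)$.

\begin{theorem}\label{thm1}
Let $n\ge2$. There are numbers $1<\kappa_*<\kappa^*<\infty$, depending only on $n$, with the following properties.
\begin{itemize}
\item[(i)] Let $\kappa\le\kappa_*$. For every bounded $V$, every $\omega\subset\Omega$ of positive measure and every $\Omega'\Subset\Omega$, there are $\mu,K>0$ and $\beta\in(0,1)$ such that all solutions of \eqref{free} satisfy
\begin{equation}\label{obs}
\|u(t)\|_{L^2(\Omega')}\le\big(\mu e^{K/t}\|u(t)\|_{L^2(\omega)}\big)^{\beta}\,\|U(0)\|_{\mathbb L^2}^{1-\beta},\qquad 0<t\le T.
\end{equation}
\item[(ii)] Let $\kappa\ge\kappa^*$ and $\varepsilon>0$. There are $V\in C_c^\infty(Q_T;\R^{2\times2})$, a compact set $E\subset Q_T$ with $|Q_T\setminus E|<\varepsilon$, and a $C^\infty$ solution of \eqref{free} such that $u=(1,0)$ outside a compact subset of $Q_T$, while $u$ and all its derivatives vanish on $E$.
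\end{itemize}
\end{theorem}

\begin{remark}
In (ii) the principal part is real, diagonal and constant, and the whole state vanishes on $E$. Hence the theorem of \cite{WZ} does not extend to all reaction--diffusion systems, and Carleman estimates from all open sets do not imply unique continuation from measurable sets. The example also satisfies the Neumann condition.
\end{remark}

By duality we obtain our main result on controllability. We write $E_t=\{x:(t,x)\in E\}$.

\begin{theorem}\label{thm2}
Let $n\ge2$ and $0<\tau<T$.
\begin{itemize}
\item[(i)] If $\kappa\le\kappa_*$, then \eqref{ctrl} is approximately controllable at time $T$ for every bounded $V$ and every $\omega$ of positive measure.
\item[(ii)] If $\kappa\ge\kappa^*$ and $\varepsilon>0$, there are $V\in C_c^\infty(Q_T;\R^{2\times2})$ and a compact set $E\subset Q_T$, with $|Q_T\setminus E|<\varepsilon$ and $|\Omega\setminus E_\tau|<\varepsilon$, such that for $\omega=E_\tau$ and every control the mass
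\[
\int_\Omega\psi_1\dd x+\int_\Gamma\psi_{\Gamma,1}\dd S
\]
of the first component is the same at times $0$ and $T$. This remains true if one adds an $L^2$ distributed control supported in $E$ and finitely many impulses supported in sections of $E$. In particular, the system is neither approximately nor null approximately controllable by such controls.
\end{itemize}
\end{theorem}

The proof of Theorem \ref{thm1}(i) combines a Gaussian frequency function, as in \cite{Po,EFV,Ph}, with a count of good subcubes in the spirit of \cite{LM,WZ}. The count gains a fixed factor at each scale, which beats a small loss $C_0$. For (ii) we construct a weight $\Phi$ that tends to $-\infty$ on $E$, and then a solution of size $e^\Phi$. The two diffusivities make it possible to dig a pit in $\Phi$ which fills almost all of a given box and in which the frequency is at least doubled: the slow component holds the side walls, and the fast one holds the walls in time. The main work is to fill the walls themselves with smaller pits at an affordable price. Several ingredients are borrowed. Gaussian packets detect the failure of Carleman estimates in \cite[Chapter VIII]{Ho}. Cutting off a solution where another one dominates is the method of \cite{Pl,Al}, and Alinhac \cite{Al} uses two different elliptic symbols to obtain flatness at a point. Iterated corrections produce zero sets of positive measure on a boundary in \cite{BW}, and corrugations go back to \cite{Na}.

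Section 2 collects standard facts. Section 3 proves Theorem \ref{thm1}(i). The weight is built in Section 4 and turned into a solution in Section 5. Theorem \ref{thm2} is proved in Section 6.

\section{Preliminaries}
For $V=0$, system \eqref{free} is governed by a self-adjoint dissipative operator on $\mathbb L^2$. Its form domain $\mathbb H^1$ consists of the $H^1$ pairs with $u_\Gamma=u_{|\Gamma}$; see \cite{MMS}. The potential is a bounded perturbation. Thus \eqref{ctrl} and \eqref{free} are well posed, $U(t)\in\mathbb H^1$ for $t>0$, and $\|U(t)\|_{\mathbb L^2}\le e^{t\|V\|_\infty}\|U(0)\|_{\mathbb L^2}$. Backward uniqueness holds for such equations \cite{BT}: if $U(t)=0$ for some $t$, then $U(0)=0$.

Every bounded open set $O$ is the union of its \emph{Whitney cubes}. These are dyadic cubes with disjoint interiors, and a cube of side $\ell$ lies at a distance between $\ell$ and $C\ell$ from $\partial O$. So the cubes of side at most $\ell$ lie within $C\ell$ of $\partial O$. We shall combine this with Wongkew's theorem \cite{Wo}: the points of the unit cube within distance $\ell$ of the zero set of a nonzero polynomial have measure at most $C\ell$, where $C$ depends only on the degree and the dimension.

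\begin{lemma}\label{pack}
There is $c=c(n)>0$ such that, for every $r>0$, the unit cube of $\R^n$ contains finitely many disjoint open balls of radii at least $r$ which cover it up to measure $(2r)^c$.
\end{lemma}

\begin{proof}
Take the inscribed ball, and let $\ell_i\le1/2$ be the sides of the Whitney cubes of the rest. Since $\sum\ell_i^n<1$ and $\sum\ell_i^{n-1/2}<\infty$, we have $\sum\ell_i^{n-c}\le1$ for small $c$. Repeat the operation in each Whitney cube, and so on. Let $\mu(r)$ be the measure not covered by the balls of radius at least $r$. Then $\mu\le1$, and $\mu(r)=\sum\ell_i^n\mu(r/\ell_i)$ for $r\le1/2$. Induction over the dyadic ranges of $r$ gives $\mu(r)\le(2r)^c$.
\end{proof}

\section{Logarithmic convexity for close diffusivities}
In this section $\kappa\le2$. After multiplying time by a constant, we have
\[
d_1=1+\alpha,\qquad d_2=1-\alpha,\qquad 0\le\alpha\le\tfrac13,\qquad \gamma:=\kappa-1=\frac{2\alpha}{1-\alpha}.
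\]
We move the observation time to $0$, so that $u$ is defined on $[-t_0,0]\times\Omega$, and we write $\|\cdot\|_S$ for the norm of $L^2(S)$. Let $A=A(n)$ be a large constant, fixed below. A cube $Q$ of side $r$ is \emph{small} if its concentric dilate satisfies $AQ\Subset\Omega$ and if $r^2\|V\|_\infty\le1$. If also $\|u(0)\|_Q\neq0$, we let $\lambda(Q)$ be the least $\lambda\ge\max(1,r^2/t_0)$ such that
\[
\sup_{-r^2/\lambda\le t\le0}\|u(t)\|_{AQ}\le e^{\lambda}\|u(0)\|_Q .
\]

\subsection{The frequency on subcubes}

\begin{lemma}\label{sub}
Let $Q$ be small with $\|u(0)\|_Q\ne0$, and divide it into $K^n$ equal cubes $q$, where $K\ge4$. With $C=C(n)$, all of them satisfy
\begin{equation}\label{allq}
\|u(0)\|_q\ge e^{-CK^3\lambda(Q)}\|u(0)\|_Q,\qquad \lambda(q)\le CK^\gamma\lambda(Q),
\end{equation}
and at least one satisfies
\begin{equation}\label{oneq}
\lambda(q)\le C\big(\lambda(Q)/K+\log K\big).
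\end{equation}
\end{lemma}

\begin{proof}
By scaling, $Q$ is the unit cube centered at $0$, $\|u(0)\|_Q=1$ and $\|V\|_\infty\le1$. Put $\lambda=\lambda(Q)$ and $h_0=1/(4\lambda)$. In Steps 1 and 2 the constants do not depend on $A$.

\step{Step 1. The commutator.}
The interior energy estimate gives $\|u(t)\|_{H^1((A-2)Q)}\le Ce^{2\lambda}$ on $[-2h_0,0]$. Let $\zeta$ be a cutoff equal to $1$ on $(A-4)Q$ and supported in $(A-2)Q$. For $y\in Q$, $0<h\le h_0$ and $t\in[-2h_0,0]$, set
\[
\Upsilon=h-t\le1/\lambda,\qquad f=\zeta u\,e^{-|x-y|^2/(8\Upsilon)}.
\]
Then $\partial_tf=\mathcal Sf+\mathcal Af+R$. On the component with diffusivity $d$, the symmetric and antisymmetric parts are
\[
\mathcal S=d\Delta-\frac{(2-d)|x-y|^2}{16\Upsilon^2},\qquad \mathcal A=\frac d{2\Upsilon}\Big((x-y)\cdot\nabla+\frac n2\Big).
\]
For large $A$ we have $\|R\|\le\|f\|+e^{-A/\Upsilon}$ in $L^2(\R^n)$. For one component write $\langle-\mathcal Sf,f\rangle=I_1+I_2$, where $I_1=d\|\nabla f\|^2$ and $I_2\ge0$. Integration by parts gives
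\[
-\langle\mathcal S'f,f\rangle-2\langle\mathcal Sf,\mathcal Af\rangle=\frac{dI_1+(2-d)I_2}{\Upsilon}\le\frac{1+\alpha}{\Upsilon}(I_1+I_2).
\]
Add the two components and let $\cN=\langle-\mathcal Sf,f\rangle/\|f\|^2$. Differentiating, and applying the Cauchy--Schwarz inequality to $\langle\mathcal Sf+R/2,f\rangle$, we obtain
\begin{equation}\label{freq}
\big|(\log\|f\|)'+\cN\big|\le\frac{\|R\|}{\|f\|},\qquad \cN'\le\frac{1+\alpha}{\Upsilon}\cN+\frac{\|R\|^2}{2\|f\|^2}.
\end{equation}

\step{Step 2. A bound for the frequency.}
Take first $h=h_0$. Then $\|f(0)\|\ge e^{-n\lambda/2}$ and $\|f\|'\le\|f\|+e^{-A\lambda}$, so $\|f\|\ge e^{-C\lambda}$ on $[-2h_0,0]$. On $[-2h_0,-h_0]$, the weight for any $h$ is at least the square of the weight for $h_0$. Since $\|\zeta u\|\le e^\lambda$, the Cauchy--Schwarz inequality gives $e^{-C\lambda}\le\|f\|\le e^\lambda$ on this interval for every $h$. In particular $\|R\|\le2\|f\|$ there, and \eqref{freq} provides $t_1\in[-2h_0,-h_0]$ with $\cN(t_1)\le C\lambda/h_0$.

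For $t\ge t_1$, as long as $\|f\|\ge e^{-A/\Upsilon}$, we have $\|R\|\le2\|f\|$, and integration of \eqref{freq} yields
\begin{equation}\label{boot}
\Upsilon\cN\le C\lambda(h_0/\Upsilon)^\alpha\le C'/\Upsilon,\qquad \|f\|\ge e^{-C''/\Upsilon}.
\end{equation}
We fix $A>C''$. By continuity, these bounds hold on all of $[t_1,0]$.

\step{Step 3. All subcubes.}
Let $y$ be the center of $q$, and define $h$ by $(h/h_0)^{1-\alpha}=c/K^2$. If $c=c(n)$ is small, \eqref{boot} gives
\[
\big\||x-y|f(0)\big\|^2\le24h^2\cN(0)\|f(0)\|^2\le\frac{\|f(0)\|^2}{8K^2}.
\]
Hence $\|f(0)\|\le\sqrt2\|f(0)\|_q\le\sqrt2\|u(0)\|_q$. Put
\[
\lambda'=\frac1{K^2h}=\frac{4\lambda}{c}\Big(\frac{h_0}h\Big)^\alpha\le CK^\gamma\lambda .
\]
The bound $\|f(0)\|\ge e^{-C/h}$ gives the first inequality in \eqref{allq}. On $[-h,0]$ we have $\|f(t)\|\le e^{C\lambda'}\|f(0)\|$, and on $Aq$ we have $\zeta=1$ and the weight is at least $e^{-C\lambda'}$. Thus $\lambda(q)\le C\lambda'$.

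\step{Step 4. One good subcube.}
Now take $y=0$ and $(h/h_0)^{1-\alpha}=c$. As above, $\|f(0)\|\le\sqrt2\|f(0)\|_Q$, so $\|f(0)\|\le2K^{n/2}\|f(0)\|_q$ for some $q$. On $[-h/K,0]$ we have $\|f(t)\|\le e^{C\lambda/K}\|f(0)\|$. On $[-h/K,0]\times Aq$ the weight varies by a factor at most $e^{C\lambda/K}$. This proves \eqref{oneq}.
\end{proof}

\subsection{Proof of the observation estimate}

\begin{proposition}\label{remez}
There is $\kappa_*=\kappa_*(n)>1$ with the following property. If $\kappa\le\kappa_*$, $Q$ is small, $\|u(0)\|_Q\ne0$, and $\omega\subset Q$ satisfies $|\omega|\ge m|Q|>0$, then
\[
\|u(0)\|_Q\le e^{C_m\lambda(Q)}\|u(0)\|_\omega,\qquad C_m=C(n,m).
\]
\end{proposition}

\begin{proof}
Subdivide $Q$ repeatedly into $K^n$ equal cubes. Let $\lambda^*(Q)$ be the supremum of $K^{-\gamma j}\lambda(q)$ over all $j\ge0$ and all cubes $q$ of generation $j$, and define $\lambda^*$ on subcubes in the same way. By \eqref{allq} with $K^j$ in place of $K$, we have $\lambda\le\lambda^*\le C\lambda$ with $C$ independent of $K$ and $\gamma$. By \eqref{oneq} we can therefore fix $K=K(n)$ so that one cube of the first generation has $\lambda^*(q)\le\frac12\lambda^*(Q)+C$. By definition, the others have $\lambda^*(q)\le K^\gamma\lambda^*(Q)$. Choose $\kappa_*\in(1,2]$ so that
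\[
\vartheta:=K^{\kappa_*-1}(1-K^{-n})+\tfrac12K^{-n}<1 .
\]
By iteration, the mean of $\lambda^*$ over generation $j$ is at most $\vartheta^j\lambda^*(Q)+C$.

Take $j=j_m+\lceil\log\lambda^*(Q)/|\log\vartheta|\rceil$, with $j_m$ chosen below. At least a fraction $m/2$ of the cubes $q$ of generation $j$ satisfy $|\omega\cap q|\ge m|q|/2$. By Markov's inequality, one of them has $\lambda(q)\le C/m$ and ancestors $q_i$ with $\sum_{i<j}\lambda(q_i)\le C(\lambda(Q)+j)/m$. Then \eqref{allq} gives $\|u(0)\|_q\ge e^{-C_m\lambda(Q)}\|u(0)\|_Q$.

It remains to see that $\|u(0)\|_{\omega\cap q}\ge c_m\|u(0)\|_q$ if $j_m=j(n,m)$ is large. Otherwise, rescale $q$ to the unit cube $Q_1$. We obtain solutions $u_k$, with potentials tending to $0$, bounded in $L^\infty(-m/C,0;L^2(AQ_1))$, and sets $\omega_k\subset Q_1$ with
\[
|\omega_k|\ge m/2,\qquad \|u_k(0)\|_{Q_1}=1,\qquad \|u_k(0)\|_{\omega_k}\to0 .
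\]
By interior regularity, a subsequence converges to a solution of two uncoupled heat equations, uniformly on $\{0\}\times Q_1$. At time $0$ the limit is analytic in $x$ and nonzero, so its zero set is null. This contradicts $\|u_k(0)\|_{\omega_k}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}(i)]
Return to the original time and assume $U(0)\neq0$. Put
\[
\ell(S)=\log\big(e^{T\|V\|_\infty}\|U(0)\|_{\mathbb L^2}/\|u(t)\|_S\big)\in[0,\infty].
\]
For a fixed small cube, $\lambda(Q)\le C(1+1/t)+\ell(Q)$. If $|\omega\cap Q|>0$, Proposition \ref{remez} gives $\ell(\omega)\le C(1+1/t+\ell(Q))$. This applies also with a cube in place of $\omega$, so it extends to every small cube along a finite chain of overlapping ones. Covering $\Omega'$ by finitely many small cubes, we get $\ell(\omega)\le C(1+1/t+\ell(\Omega'))$. This is \eqref{obs} with $\beta=1/C$.
\end{proof}

\section{The weight function for distant diffusivities}
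From now on $n\ge2$, and time is rescaled so that $d_1=M$ and $d_2=1/M$, with $M=\sqrt\kappa$. We call $d=M$ \emph{fast} and $d=1/M$ \emph{slow}. Until further notice, $C$ and $c$ depend only on $n$, and $M$ is large in terms of $n$. Points are written $z=(t,x)$, $I=[0,1]^{1+n}$, and $H[X]=X\cdot HX$.

\subsection{Admissible weights}
For $g=(g_0,p)\in\R^{1+n}$, a symmetric matrix $H$, a diffusivity $d$ and a unit vector $e\in\R^n$, put
\[
\rho^2=|p|^2-g_0/d,\qquad m(e)=H[(1,-2dp)]+4d^2\rho^2H[(0,e)].
\]
For a function, $g$ and $H$ stand for its gradient and Hessian in $z$. As Lemma \ref{packet} will show, the inequalities $\rho^2>0$ and $m(e)>0$ allow a caloric function to touch the exponential of the weight from below.

\begin{definition}
Let $L\ge M$. The pair $(g,H)$ is \emph{$(d,L)$-admissible} if $|g|,|H|\le L$, $\rho^2\ge1/L$ and $m(e)\ge1/L$ for some $e$. A function $\Psi\in C^3(I)$ is \emph{$(d,L)$-regular} if its differentials of orders $1,2,3$ have norm at most $L$ and $(g,H)$ is $(d,L)$-admissible at every point. An $L$-Lipschitz function $\Psi$ is \emph{$L$-supported at $z$} if, for one of the two values of $d$, there is a $(d,L)$-admissible pair such that
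\[
\Psi(z+h)\ge\Psi(z)+g\cdot h+\tfrac12H[h]-L|h|^3
\]
whenever $|h|<1/L$ and $z+h$ is in the domain of $\Psi$.
\end{definition}

A box $\cC=z_0+[0,s]\times[0,w]^n$ has \emph{amplitude} $N=w^2/s$. The \emph{normalization} of a function $\Phi$ on $\cC$ is the function $\Psi(t,x)=N^{-1}\Phi(z_0+(st,wx))$ on $I$. Amplitudes multiply under successive normalizations. For a cube of side $\ell$, normalization preserves $g$ and multiplies $H$ and $m$ by $\ell$.

A \emph{cell} is a box carrying a function whose normalization $\Psi$ is of one of two kinds.
\begin{itemize}
\item A \emph{standard cell} has $\Psi\in C^3(I)$, $\Psi_t\le-1/K_0$ and $\Psi_{tt}\ge1/K_0$. Its partial derivatives of orders $1,2,3$ are bounded by $K_0$, and by $K_0M^{-1/2}$ if they involve $x$. The constant $K_0=K_0(n)\ge8$ is fixed in Lemma \ref{regular}. We assign to such a cell the parameter $L=M$.
\item A \emph{regular cell}, fast or slow, has $\Psi$ $(d,L)$-regular. It comes with a number $G\in[M,L]$ such that $|p|\le G$ and $1/G\le\rho\le G$ on $I$. We denote by $b$ the mean of $|p|/\rho$ over $I$. A fast cell is \emph{balanced} if $3/4\le|p|/\rho\le3/2$ on $I$.
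\end{itemize}

A \emph{refinement} of a cell, written in its normalized coordinates, consists of a function $\Psi^+\le\Psi$ and countably many boxes in $I$, called \emph{children}. They have disjoint interiors and full total measure, they are cells for $\Psi^+$, and:
\begin{itemize}
\item[(R1)] $\Psi^+=\Psi$ within distance $L^{-C}$ of $\partial I$, and $\Psi^+$ is $L^C$-supported at every point;
\item[(R2)] the sides of a child with parameter $L'$ lie between $(LL')^{-C}$ and $1-1/M$, and its distance to $\partial I$ is at least $(LL')^{-C}$.
\end{itemize}
Primes refer to children, and $\EE$ is the mean over the children, weighted by measure.

\subsection{Pits}
The next lemma is the only place where the construction gains amplitude. Put $\eta=M^{-1/40}$.

\begin{lemma}\label{pit}
A standard cell has a refinement with $\EE(\log L')^2\le C(\log M)^2$ and the following properties. Three children, the \emph{pits}, are standard, have amplitudes in $[2,4]$ and total measure at least $1-C\eta$, and $\Psi^+\le\Psi-4$ on them. The other children are regular cubes with $G'\le M^C$ and $b'\le2$.
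\end{lemma}

\begin{proof}
Let $q(x)=5n-|x+(1,\dots,1)|^2$. On $[0,1]^n$ we have $q\ge1$, $|\nabla q|\ge2$ and $\nabla^2q=-2\,\mathrm{Id}$. On the slab $k/3\le t\le(k+1)/3$, $k=0,1,2$, let $\Psi^+$ be the maximum of the pieces $\Psi-v$, where $v$ runs over
\begin{gather*}
\eta^{-4}(x_i-\eta)_+^4,\qquad \eta^{-4}(1-\eta-x_i)_+^4\quad(1\le i\le n),\qquad 4+4(3t-k)-(3t-k)^2,\\
\sigma^4q(x)\quad\text{with}\quad \sigma=\eta^{-1}\big(t-\tfrac k3-\eta\big)_+\ \text{ or }\ \sigma=\eta^{-1}\big(\tfrac{k+1}3-\eta-t\big)_+ .
\end{gather*}
Then $\Psi^+\le\Psi$, with equality within distance $\eta$ of the boundary of each slab. Each piece is $C^3$, with derivatives bounded by $P=C\eta^{-4}=CM^{1/10}$.

Consider a piece from the first line, or a piece from the second line at a point where $\sigma\le\eta^2$. In the latter case $|v_t|+|v_{tt}|\le C\eta^2$. In both cases $g_0\le-1/(2K_0)$ and $H_{tt}\ge1/(2K_0)$. For the slow diffusivity this gives
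\[
\rho^2\ge|p|^2+1,\qquad m(e)\ge H_{tt}-CP^3/M\ge1/(4K_0).
\]
Consider now a piece from the second line where $\sigma\ge\eta^2$. Since $\eta^8=M^{-1/5}\gg M^{-1/2}$, we have $|p|\ge\eta^8$, and the spatial block of $H$ is at least $\eta^8\,\mathrm{Id}$. For the fast diffusivity this gives
\[
\rho^2\ge|p|^2-P/M\ge|p|^2/2,\qquad m(e)\ge4M|p|\,(M\eta^{16}-P)-P\ge1 .
\]
So every piece is $(d,M^C)$-admissible at every point for the indicated $d$, with $|p|/\rho\le2$. This proves (R1).

The pits are the slabs with a layer of width $3\eta$ removed along all faces. Their sides are $s=\frac13-6\eta$ and $w=1-6\eta$, so $N\in[2,4]$. On a pit the quadratic $v$ lies in $[4,7]$ and the other $v$ are at least $16$. After normalization, the derivatives of $\Psi$ keep their signs and their upper bounds are at least halved. The quadratic adds a term in $[-2,-\frac14]$ to the first time derivative, and a term in $[\frac18,1]$ to the second. Hence the pits are standard.

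Remove from $I$ its boundary, the pits, the hyperplanes where a formula above changes or where $\sigma=\eta^2$, and the sets where two distinct polynomials among these formulas agree. The other children are the Whitney cubes of what remains. On such a cube, of side $\ell$, one piece and one value of $d$ apply throughout, and we may take $L'=M^C/\ell$. By Wongkew's theorem, the cubes of side at most $\ell$ have total measure at most $C\ell$. This gives the bound on $\EE(\log L')^2$, and (R2) is clear.
\end{proof}

\subsection{Tubes}
We now show how to get back from regular cells to standard ones. For $0<r_0\le1$ let
\[
F(r)=\frac{r(1-r^2)_+^3}{4(r^2+r_0^2)^{3/4}},\qquad f(y)=-\int_{|y|}^\infty F(r)\dd r\quad(y\in\R^n).
\]
The function $f\le0$ is $C^3$ and supported in the closed unit ball. Logarithmic differentiation gives $rF'/F\ge-\frac12-6r^2/(1-r^2)$. Hence, for $0<r<1$,
\begin{equation}\label{prof}
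rFF'\ge-\tfrac12F^2-\tfrac38,\qquad F/r\ge c(1-r)^3,\qquad |F'|\le C(r_0)(1-r)^2 .
\end{equation}
As $F$ increases when $r_0$ decreases, the mean of $(1+F^2)^{-1/2}$ over the unit ball is at most some $\theta_0(n)<1$, independent of $r_0$. Put $\theta=(1+\theta_0)/2$ and $B=12/(1-\theta)$. We fix $r_0=r_0(n)$ so small that $\nabla^2f>0$ for $|y|\le r_0$ and $F\ge100B$ on $[r_0/2,r_0]$.

\begin{lemma}\label{tube}
Let $\Psi$ be $(d,\Lambda)$-regular. There is a $(d,\Lambda^C)$-regular function $\Psi^+\le\Psi$, equal to $\Psi$ within distance $\Lambda^{-C}$ of $\partial I$, such that
\begin{equation}\label{crude}
\rho/2\le\rho^+\le C\rho,\qquad|p^+|\le|p|+C\rho\qquad\text{on }I.
\end{equation}
Moreover, there are finitely many disjoint tubes
\[
\cT=\{t\in J,\ |y|<1\},\qquad y=(x-x_\cT+2dp_\cT t)/w,\qquad \Lambda^{-C}\le w\le|J|/\Lambda,
\]
of total measure at least $1-C/\Lambda$ and at distance at least $\Lambda^{-C}$ from $\partial I$. Here $p_\cT$ is the spatial part of a constant vector $g_\cT$, and $\rho_\cT$ denotes its value of $\rho$. On $\cT$ we have $|\nabla_z\Psi-g_\cT|\le1/\Lambda$ and
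\begin{equation}\label{model}
\Psi^+=g_\cT\cdot z+\rho_\cT wf(y)+R,\qquad|\partial^\alpha R|\le w^{1-|\alpha|}/\Lambda\quad(1\le|\alpha|\le3).
\end{equation}
\end{lemma}

\begin{proof}
Each step uses a grid of cubes of side $s\approx\Lambda^{-a}$, with $a=a(n)$ large. The symbol $O(\cdot)$ hides a factor $\Lambda^C$, where $C$ does not depend on the exponent $a$ of the current step.

\step{Step 1. Making all directions $e$ admissible.}
Let $h\le0$ be smooth and $1$-periodic, with $\|h\|_{C^3}\le\Lambda^C$ and $h''=\Lambda^2$ on an interval of length $1-1/\Lambda$. In a grid cube with center $z_0$, put $p_0=\nabla_x\Psi(z_0)$. Let $e_1,\dots,e_n$ be an orthonormal eigenbasis of $\nabla_x^2\Psi(z_0)$, where $e_1$ belongs to the largest eigenvalue. Thus $m(e_1)\ge1/\Lambda$ at $z_0$. Let $0\le\zeta\le1$ be a cutoff vanishing within distance $s/\Lambda$ of the boundary of the cube, and equal to $1$ beyond distance $2s/\Lambda$. Set
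\[
\Psi_1=\Psi+s^4\zeta\sum_{i=2}^nh\big(e_i\cdot(x+2dp_0t)/s^2\big).
\]
The gradient changes by $O(s^2)$. The Hessian changes by $\zeta\sum h''\,\xi_i\otimes\xi_i+O(s)$, where $\xi_i=(2dp_0\cdot e_i,e_i)$. We have $\xi_i\cdot(0,e_1)=0$ and $\xi_i\cdot(1,-2dp)=O(s)$. Hence $m(e_1)\ge1/(2\Lambda)$ for $\Psi_1$, and $\Psi_1$ is $(d,\Lambda^C)$-regular.

Where $\zeta=1$ and all the $h''$ equal $\Lambda^2$, the smallest eigenvalue of $\nabla^2_x\Psi_1$ is the largest eigenvalue of $\nabla_x^2\Psi(z_0)$, up to $O(s)$. There,
\begin{equation}\label{alle}
m(e)\ge1/(2\Lambda)\quad\text{for every unit vector }e .
\end{equation}
So \eqref{alle} holds on a set of measure at least $1-C/\Lambda$, which is bounded by at most $\Lambda^C$ hyperplanes and lies at distance at least $\Lambda^{-C}$ from $\partial I$.

\step{Step 2. Inserting the tubes.}
Take a much finer grid, and call its side $s$ again. The cubes contained in the above set have total measure at least $1-C/\Lambda$. In such a cube, let $g_\cT$ be the gradient of $\Psi_1$ at the center. Use the coordinates $(t,x')$, where $x'=x+2dp_\cT t$, and write $\partial_t'$ for the derivative at fixed $x'$. With $q=p-p_\cT$, the vector $(1,-2dp)$ becomes $(1,-2dq)$, and for any function $\Psi$
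\begin{equation}\label{gal}
\rho^2=|q|^2-|p_\cT|^2-\partial_t'\Psi/d .
\end{equation}
Up to a fraction $O(s)$, the cube is filled by products of a time interval of length $s^2$ and an $x'$-cube of side $s^5$. By Lemma \ref{pack}, we fill each $x'$-cube up to a fraction $1/\Lambda$ with balls $B(x_\cT,w)$, where $\Lambda^{-C}s^5\le w\le s^5$. Let $0\le\chi\le1$ be supported in the time interval and equal to $1$ on a subinterval $J$ of length $(1-1/\Lambda)s^2$. We can arrange $\chi^{(k)}=O(s^{-2k})$ and $\chi'=O(s^{-2}\chi^{1/2})$. We obtain $\Psi^+$ by adding to $\Psi_1$, for every ball, the function
\[
v=\rho_\cT w\,\chi(t)f(y).
\]
Write $y=r\hat y$ with $|\hat y|=1$ and $r<1$. Since $\partial'_tv=O(s^3)$, formula \eqref{gal} gives, for $\Psi^+$,
\[
q=\rho_\cT\chi F\hat y+O(s),\qquad\rho^2=\rho_\cT^2(1+\chi^2F^2)+O(s).
\]
All the assertions follow, except the lower bound on $m$.

Choose $e\perp\hat y$, which is possible because $n\ge2$; the points with $y=0$ are covered by continuity. The gradients of $\Psi_1$ and $\Psi^+$ differ by $O(\chi F+s)$. By \eqref{alle}, the Hessian of $\Psi_1$ therefore contributes at least $1/(2\Lambda)-O(\chi F+s)$ to $m(e)$. The Hessian of $v$ contributes
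\[
(\partial_t')^2v-4d\,q\cdot\nabla\partial_t'v+4d^2\big(\nabla^2v[q]+\rho^2\nabla^2v[e]\big).
\]
The first term is $O(s)$. The second is $O\big((\chi F+s)\chi^{1/2}Fs^{-2}\big)=O(s^{-4}\chi F+s^2)$. The matrix $\nabla^2f$ has the radial eigenvalue $F'$ and the tangential eigenvalue $F/r$. Using $(q\cdot\hat y)^2\le2\rho_\cT^2\chi^2F^2+O(s^2)$ where $F'<0$, and then \eqref{prof}, we find
\begin{align*}
\nabla^2v[q]+\rho^2\nabla^2v[e]&\ge\frac{\rho_\cT\chi}{w}\Big(F'\,(q\cdot\hat y)^2+\rho^2\frac Fr\Big)\\
&\ge\frac{\rho_\cT\chi}w\Big(\frac{\rho_\cT^2F}{5r}-O\big(s^2(1-r)^2\big)\Big).
\end{align*}
Finally, $s^2(1-r)^2\le s^{1/4}(1-r)^3+s^{11/2}$. The first term on the right is absorbed by $F/r$, and $s^{11/2}/w=O(s^{1/2})$. Altogether,
\[
m(e)\ge\frac1{2\Lambda}-O(s^{1/2})+\chi F\big(\Lambda^{-C}s^{-5}-O(s^{-4})\big)\ge\frac1{4\Lambda}.\qedhere
\]
\end{proof}

In the next lemma it is essential that the bound on $L'$ does not involve $L$.

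\begin{lemma}\label{regular}
A regular cell has a refinement whose children have amplitude at most $1$, with $\EE(\log L')^2\le C(\log G)^2$ and the following properties.
\begin{itemize}
\item[(i)] If the cell is slow, its children are regular. The slow ones have $G'\le CG$. The fast ones have $G'\le CMG$, $b'\le2$, and total measure at least $c$.
\item[(ii)] If the cell is fast, its children are standard or fast. The fast ones have $G'\le CG$, and $\EE(b'\mathbf 1_{\rm fast})\le\theta b+3$. If $b\le B$, the standard and the balanced children together have measure at least $c$. If the cell is balanced, the standard children have measure at least $c$.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Lemma \ref{tube} with $\Lambda=L^a$, where $a=a(n)$ is so large that every factor $G^C$ below is much smaller than $\Lambda^{1/8}$. In a tube put $v=p_\cT/\rho_\cT$ and $y=r\hat y$. For the model, that is, \eqref{model} with $R=0$, and for $e\perp\hat y$,
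\begin{equation}\label{jets}
\begin{gathered}
p=\rho_\cT(v+F\hat y),\qquad\rho=\rho_\cT\sqrt{1+F^2},\\
w\,m(e)=4d^2\rho_\cT^3\,\frac Fr\,(1+F^2+rFF')\ge G^{-C}(1-r)^3 .
\end{gathered}
\end{equation}
The term $R$ changes these quantities by at most $G^C/\Lambda$. Consider the zone
\[
\cZ=\{z\in\cT:\ r_0/2<r<r_0,\ \hat y\cdot\hat v<-1/2\},
\]
where $\hat v$ is a unit vector with $v=|v|\hat v$. It occupies a fraction of $\cT$ that depends only on $n$.

\step{Step 1. Standard children.}
Suppose that the cell is fast and $1/2\le|v|\le2$. Take a grid of boxes with time side $\epsilon w/(M\rho_\cT)$ and space side $\epsilon wM^{-1/2}$. If $\epsilon=\epsilon(n)$ is small, those contained in $\cZ$ fill at least half of it. Their amplitude is $\epsilon\rho_\cT w\le1$. On each of them the normalized model is, up to a constant,
\[
(|v|^2-1)t+M^{-1/2}v\cdot x+\epsilon^{-1}f\big(y_0+\epsilon M^{-1/2}x+2\epsilon vt\big).
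\]
Its first time derivative is $|v|^2-1+2Fv\cdot\hat y\le-1$, and its second is $4\epsilon\nabla^2f[v]\ge c$. The contribution of $R$ is at most $1/M$. So these boxes are standard for a suitable $K_0=K_0(n)$, which we now fix. We take them as children.

\step{Step 2. Cubes in the tubes.}
Remove from each tube the boundary of $\cZ$ and the boxes of Step 1, if any. Among the Whitney cubes of the rest, take as children those of side $\lambda w$ with $\lambda\ge\Lambda^{-1/4}$. On such a cube $1-r\ge\lambda$. By \eqref{jets}, it is regular for the same $d$, with $L'=(G/\lambda)^C$.

If the cell is slow, we declare the cubes inside $\cZ$ to be fast. This is legitimate for the following reason. On $\cZ$ the Hessian of the model is nonnegative, its spatial block is at least $c\rho_\cT/w$, and
\[
\rho_{\rm fast}^2=(1-M^{-2})|p|^2+M^{-2}\rho_{\rm slow}^2 .
\]
Hence $w\,m(e)\ge G^{-C}$ for the fast diffusivity too, and $|p|/\rho_{\rm fast}\le2$.

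The points within distance $C\lambda w$ of the boundaries of $\cT$, of $\cZ$ and of the standard boxes form a fraction at most $G^C\lambda$ of $\cT$. So the children of this step contribute at most $C(\log G)^2$ to $\EE(\log L')^2$. Also, Steps 1 and 2 leave uncovered a fraction at most $G^C\Lambda^{-1/4}$ of each tube.

\step{Step 3. The remaining cubes.}
So far we have at most $\Lambda^C$ children, and their complement in $I$ has measure at most $\Lambda^{-1/8}$. The last children are the Whitney cubes of its interior, with the same $d$ as the parent and with $L'=\Lambda^C/\ell$ for side $\ell$. Those of side at most $\ell$ have measure at most $\Lambda^C\ell$. Their contribution to $\EE(\log L')^2$ is thus at most $C\Lambda^{-1/8}(\log\Lambda)^2+C\le C'$. Conditions (R1) and (R2) hold by construction. The bounds on $G'$ follow from \eqref{crude} and the formula for $\rho_{\rm fast}$. This proves (i).

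\step{Step 4. The ratio $|p|/\rho$.}
Let the cell be fast. By \eqref{jets}, the model has $|p|/\rho\le|v|(1+F^2)^{-1/2}+1$, whose mean over $\cT$ is at most $\theta_0|v|+1$. On $\cT$, the number $|v|$ differs from the old value of $|p|/\rho$ by at most $G^C/\Lambda$. By \eqref{crude}, the complement of the tubes contributes at most $CG^2/\Lambda$. Hence $\EE(b'\mathbf 1_{\rm fast})\le\theta b+3$.

If $b\le B$, Markov's inequality shows that the tubes with $|v|\le3B$ have measure at least $1/3$. In their zones $F\ge100B$, so the regular children lying there are balanced. If the cell is balanced, Step 1 applies to every tube.
\end{proof}

\subsection{Iteration}

\begin{proposition}\label{weight}
Let $M\ge M_0(n)$ and $\varepsilon>0$. There are a compact set $E\subset Q_T$ with $|Q_T\setminus E|<\varepsilon$, a function $\Phi$ defined where $\delta(z):=\operatorname{dist}(z,E)$ is positive and small, and constants $C,c>0$, now allowed to depend on all the data, such that at these points, with $\delta=\delta(z)$:
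\begin{itemize}
\item[(W1)] $\Phi(z)\le-\delta^{-c}$;
\item[(W2)] there are $s,w\in[\delta^C,\delta^c]$ with $N=w^2/s\ge\delta^{-c}$, and $L\ge M$, such that $h\mapsto N^{-1}\Phi(z+(sh_0,wh'))$ is defined for all $h=(h_0,h')$ with $|h|<1/L$ and, on this ball, is $L$-supported at $0$. Moreover $L=\delta^{-o(1)}$ uniformly as $\delta\to0$.
\end{itemize}
\end{proposition}

\begin{proof}
Take finitely many disjoint closed cubes filling $Q_T$ up to measure less than $\varepsilon/2$. Make each of them a standard cell with $\Psi=-2t+t^2/2$. Refine indefinitely by Lemmas \ref{pit} and \ref{regular}. A point chosen uniformly in these cubes lies almost surely in the interiors of nested cells $\cC_0\supset\cC_1\supset\cdots$, with parameters $L_j,G_j,b_j$ and amplitudes $N_j$ in the original coordinates. Given $\cC_j$, the point is uniform in $\cC_j$.

\step{Step 1. Return to standard cells.}
Condition on a standard cell, renumber it as $\cC_0$, and let $k_*\ge1$ be the index of the next standard cell. We claim that
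\begin{equation}\label{tail}
\PP(k_*\ge k)\le Ce^{-ck},
\end{equation}
where, in this step and the next, the constants depend only on $n$. Before $k_*$ there is a run of slow cells followed by a run of fast cells, and either may be empty. By Lemma \ref{regular}(i), the length of the first run has a geometric tail. The second run starts with $b\le2$. During it, whenever $b_k\le B$, a standard cell appears within two steps with probability at least some $c_1>0$. Put $Y_k=(1+c_1b_k/12)\mathbf 1_{k_*>k}$. During the fast run, Lemma \ref{regular}(ii) gives
\[
\EE(Y_{k+2}\mid\cC_k)\le1-c_1\mathbf 1_{b_k\le B}+\frac{c_1}{12}(\theta b_k+6)\le(1-c)Y_k .
\]
For $b_k>B$ we used $6\le(1-\theta)b_k/2$. This proves \eqref{tail}.

\step{Step 2. The amplitude grows on average.}
Let $Z=\sum_{k\le k_*}\log L_k$ and $X=\log(N_{k_*}/N_0)$. For $1\le k<k_*$ we have $G_k\le M^CC^k$. The event $k_*\ge k$ is determined by $\cC_{k-1}$. By the moment bounds of the two lemmas and \eqref{tail},
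\[
(\EE Z^2)^{1/2}\le C\sum_{k\ge0}(\log M+k)\,\PP(k_*\ge k)^{1/2}\le C\log M .
\]
We always have $-CZ\le X\le\log4$, by (R2), and $X\ge\log2$ if $\cC_1$ is a pit. The Cauchy--Schwarz inequality yields
\[
\EE X\ge(1-C\eta)\log2-C\eta^{1/2}\log M\ge\tfrac12\qquad\text{for }M\ge M_0(n).
\]

\step{Step 3. The set $E$.}
Constants may now depend on all the data. Let $X_i,Z_i$ be these variables for the successive returns. Their conditional second moments are bounded. By the strong law for martingale differences and the Borel--Cantelli lemma, almost surely
\[
\liminf_i\frac1i\sum_{l\le i}X_l\ge\frac12,\qquad\limsup_i\frac1i\sum_{l\le i}Z_l\le C,\qquad\frac{Z_i}i\to0 .
\]
The $i$-th return takes between $1$ and $Z_i$ steps, and during it $\log N_j$ drops by at most $CZ_i$. Hence almost surely, for large $j$,
\begin{equation}\label{lln}
N_j\ge e^{cj},\qquad\sum_{k\le j}\log L_k\le Cj,\qquad\log L_j=o(j).
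\end{equation}
By Egorov's theorem, \eqref{lln} holds uniformly on a compact set $E$ of such points, with $|Q_T\setminus E|<\varepsilon$.

Keep only the cells that meet $E$. By compactness there are finitely many in each generation. By (R2), their sides in generation $j$ lie in $[e^{-Cj},e^{-cj}]$ for large $j$. Define $\Phi$ off $E$ by performing the refinements of the kept cells only.

\step{Step 4. Properties of $\Phi$.}
By (R1), (R2) and \eqref{lln}, there are numbers $\lambda_j=e^{-o(j)}$ such that the following holds in the normalized coordinates of any kept cell of generation $j$. The set $\{\Psi^+\ne\Psi\}$ and the kept children lie at distance at least $2\lambda_j$ from $\partial I$, and these children have sides at least $\lambda_j$. Call \emph{core} of the cell the set of its points at normalized distance at least $\lambda_j$ from $\partial I$.

For $z\notin E$ close to $E$, let $\cC$ be the last kept cell whose core contains $z$, and let $j$ be its generation. Then $j\to\infty$ as $\delta\to0$. The open normalized ball of radius $\lambda_j\lambda_{j+1}$ around $z$ lies in $\cC$. It misses $E$ and all later modifications, because $z$ is not in the core of a kept child. On this ball the normalization of $\Phi$ is the function $\Psi^+$ of $\cC$. It follows also that $e^{-Cj}\le\delta\le e^{-cj}$. Now (R1) and \eqref{lln} give (W2), with $s,w$ the sides of $\cC$.

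Finally, consider the sum of $N_j$ and the supremum of the function carried by $\cC_j$. This sum is nonincreasing in $j$. Indeed, the amplitude increases only on entering a pit, where it is multiplied by at most $4$ and the function drops by at least $4N_j$. Thus $\Phi(z)\le C-N_j$, which gives (W1).
\end{proof}

\section{From the weight function to a solution}

\begin{lemma}\label{packet}
Let $(g,H)$ be $(d,L)$-admissible. With $C=C(n)$, there are $r\in[L^{-C},1/(2L)]$ and smooth complex functions $\varphi,a,y_1,\dots,y_n$ on $\{|h|\le r\}\subset\R^{1+n}$, whose derivatives of order $k$ are bounded by $C_kL^{C(k+1)}$, such that $\varphi(0)=0$, $\frac12\le|a|\le2$, $|\nabla_xy-\mathrm{Id}|\le\frac12$ and
\[
\re\varphi(h)\le g\cdot h+\tfrac12H[h]-L|h|^3-L^{-C}|h|^2 .
\]
For every $N>0$, the functions $ae^{N\varphi}$ and $y_l\,ae^{N\varphi}$ solve $\partial_tW=(d/N)\Delta W$.
\end{lemma}

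\begin{proof}
Let $m(e)\ge1/L$. Put $\xi=p+i\rho e$ and $X+iY=(1,-2d\xi)$, so that $m(e)=H[X]+H[Y]$. Choose $\mu\ge L^{-C}$ such that $H_1=H-\mu\,\mathrm{Id}$ satisfies $H_1[X]+H_1[Y]=0$. This identity is the compatibility condition for the existence of a real symmetric matrix $H_2$ with $H_2X=-H_1Y$ and $H_2Y=H_1X$. The time components of $X$ and $Y$ are $1$ and $0$, and $|Y|\ge L^{-C}$, so we can take $|H_2|\le L^C$. Then $H_1+iH_2$ annihilates $X+iY$.

Let $S$ be the spatial block of $H_1+iH_2$, and let $J_t=(\mathrm{Id}-2dtS)^{-1}$. With the bilinear dot product, set
\[
\varphi=\tfrac12x\cdot SJ_tx+J_t\xi\cdot x+d\int_0^tJ_\sigma\xi\cdot J_\sigma\xi\dd\sigma,\qquad a=\exp\Big(d\int_0^t\operatorname{tr}(SJ_\sigma)\dd\sigma\Big).
\]
Then $\varphi_t=d\,\nabla\varphi\cdot\nabla\varphi$ and $a'=d\,a\Delta\varphi$, so $ae^{N\varphi}$ solves the equation. Differentiating in $\xi_l$ gives the other solutions, with $y_l=\partial_{\xi_l}\varphi$ and $\nabla_xy=J_t$.

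The gradient of $\re\varphi$ at $0$ is $(d(|p|^2-\rho^2),p)=g$. The Hessian of $\varphi$ at $0$ has spatial block $S$, and it annihilates $(1,-2d\xi)$ by the differentiated equation for $\varphi$. These two properties determine a symmetric matrix, so this Hessian is $H_1+iH_2$. Taylor's formula concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}(ii)]
Let $\kappa^*=M_0^2$, and take $E$ and $\Phi$ from Proposition \ref{weight}. We write $O(\delta^\infty)$ for a quantity which is $O(\delta^k)$ for every $k$, and $P_i=\partial_t-d_i\Delta$.

\step{Step 1. Local solutions.}
At a point $z$ near $E$, apply Lemma \ref{packet} to the pair given by (W2). Transport $e^{\Phi(z)}ae^{N\varphi}$ and the $y_l$ to the original coordinates. As $N=w^2/s$, we obtain exact solutions $W_z$ and $y_{z,l}W_z$ of one of the equations $P_iW=0$, on the ellipsoid $B_z=\{|h|\le r\}$. On $B_z$, the function $\delta$ lies between two fixed positive powers of $\delta(z)$. Since $NL^{-C}\ge\delta(z)^{-c/2}$,
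\begin{equation}\label{gap}
|W_z|\le2e^\Phi\ \text{ on }B_z,\qquad|W_z|=O(\delta^\infty)e^\Phi\ \text{ for }r/2\le|h|\le r .
\end{equation}
Each differentiation costs at most a factor $\delta^{-C}$. Both $\Phi$ and $\log|W_z|$ are $\delta^{-C}$-Lipschitz on $B_z$. Hence $|W_z|\ge e^\Phi/4$ on a ball of radius $\delta(z)^{C}$ around $z$, on which $|h|<r/2$.

Choose centers $z_k$ whose balls cover $\{0<\delta\le\delta_0\}$, with at most $C2^{Cj}$ centers in $\{\delta\ge2^{-j}\}$. We write $\delta_k,B_k,W_k,y_{kl},r_k$ for the objects attached to $z_k$, and $\mathbf e_k\in\R^2$ for the basis vector of the corresponding component.

\step{Step 2. A random sum.}
Let $A$ be a large exponent. Let $\chi_k$ be a standard cutoff supported in $B_k$ and equal to $1$ on $B_k$ outside the thin shell
\[
\Sigma_k=\{r_k-\delta_k^A\le|h|\le r_k\}.
\]
Let the $a_{kl}$ be independent and uniformly distributed in the complex unit disc. Off $E$, define the locally finite sum
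\[
u^0=\sum_k\chi_k\re\Big(W_k\Big(a_{k0}+\sum_{l=1}^na_{kl}y_{kl}\Big)\Big)\mathbf e_k .
\]
The errors $P_iu_i^0$ are supported in the shells. By \eqref{gap},
\begin{equation}\label{size}
|\partial^\alpha u^0|\le C_{\alpha,A}\,\delta^{-C(1+|\alpha|)}e^\Phi,\qquad|\partial^\alpha P_iu_i^0|=O(\delta^\infty)e^\Phi .
\end{equation}
The exponent $C$ does not depend on $A$, because derivatives of $\chi_k$ occur only where the second bound in \eqref{gap} applies.

\step{Step 3. No double zeros on the shells.}
Write $\mathcal Ju=(u,\nabla_xu)$. Let $0<\delta(z)\le\delta_0$. Some packet has cutoff $1$ near $z$ and modulus at least $e^{\Phi(z)}/4$ at $z$. Its $n+1$ coefficients contribute to the value and the spatial gradient of one component of $u^0$ at $z$ through a real linear map onto $\R^{n+1}$. This map has a right inverse of norm at most $\delta^{-C}e^{-\Phi(z)}$. Conditioning on the other coefficients, we get, for $\sigma>0$,
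\[
\PP\big(|\mathcal Ju^0(z)|\le\sigma e^{\Phi(z)}\big)\le\delta(z)^{-C}\sigma^{n+1}.
\]
Cover $\Sigma_k$ by $C\delta_k^{-An}$ balls of radius $\delta_k^A$ centered in it. Let $\delta_k$ be small. On the part in $B_k$ of such a ball, with center $z$, the function $\mathcal Ju^0$ varies by at most $\delta_k^{A-C_1}e^{\Phi(z)}$, by \eqref{size}. The probability that $|\mathcal Ju^0(z)|\le2\delta_k^{A-C_1}e^{\Phi(z)}$ at one of the centers is at most $\delta_k^{A-C_2}$. Here $C_1$ and $C_2$ do not depend on $A$. We fix $A$ so that these probabilities are summable in $k$. By the Borel--Cantelli lemma, we can fix the coefficients so that, with a new constant $C$,
\begin{equation}\label{low}
|\mathcal Ju^0|\ge\delta^Ce^\Phi\quad\text{on all but finitely many shells.}
\end{equation}

\step{Step 4. Extension.}
Take $\delta_1<\delta_0/3$ so that $\{\delta\le3\delta_1\}$ lies in $Q_T$ and meets no exceptional shell. Cover $\{\delta=\delta_1\}$ by the interiors of finitely many $B_k$, and remove these $B_k$ from $\{\delta<\delta_1\}$. What remains is an open neighborhood $O$ of $E$ whose boundary lies in shells. So $\mathcal Ju^0\ne0$ on $\partial O$.

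Using a cutoff, take $u^1$ equal to $u^0$ near $\overline O$ and to $(1,0)$ on $\{\delta\ge2\delta_1\}$. The zeros of $\mathcal Ju^1$ outside $O$ form a compact subset of $\{\delta<3\delta_1\}\setminus\overline O$. Let $\zeta$ be a cutoff with compact support in this open set and equal to $1$ near these zeros. Put
\[
v=u^1+\zeta\,(\xi_0+\Xi x),\qquad(\xi_0,\Xi)\in\R^2\times\R^{2\times n}.
\]
For small parameters, $\mathcal Jv$ can vanish outside $O$ only in the interior of $\{\zeta=1\}$. There the equation $\mathcal Jv(z)=0$ determines $(\xi_0,\Xi)$ as a smooth function of $z$. As $2n+2>n+1$, the values of this function form a null set. We may thus assume that $\mathcal Jv\ne0$ outside $O$. Consequently $\mathcal Jv\neq0$ on the support of $f_i:=P_iv_i$ in $Q_T\setminus E$.

\step{Step 5. Absorbing the error in a potential.}
For a constant $K\ge1$, define the smooth functions on $Q_T\setminus E$
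\[
\phi_i=\frac{f_i}{2d_i(|\nabla v|^2+K|v|^2)},\qquad u=v+|v|^2\phi=(\mathrm{Id}+\phi v^{\mathsf T})v ,
\]
where $\phi_i=0$ outside the support of $f_i$. Since $P_i|v|^2=2v\cdot P_iv-2d_i|\nabla v|^2$, we find $P_iu_i=\mathbf b_i\cdot v$, where
\[
\mathbf b_i=(P_i\phi_i+2d_iK\phi_i)v+2\phi_iP_iv-4d_i\sum_{l=1}^n\partial_l\phi_i\,\partial_lv .
\]
By \eqref{size} and \eqref{low}, $\phi$ and all its derivatives are $O(\delta^\infty)e^{-\Phi}$. So $\mathbf b_i$, $\phi v^{\mathsf T}$ and all their derivatives are $O(\delta^\infty)$.

In particular $|\phi||v|\le1/2$ on a fixed neighborhood of $E$, for every $K\ge1$. The rest of the support of $f$ is compact and $\mathcal Jv\neq0$ on it, so there $|\phi||v|\to0$ uniformly as $K\to\infty$. Fix $K$ so that $|\phi||v|\le1/2$ everywhere. Let $\mathbf B$ be the matrix with rows $\mathbf b_i$, and put
\[
V=\mathbf B\,(\mathrm{Id}+\phi v^{\mathsf T})^{-1}.
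\]
Then $\partial_tu-D\Delta u=Vu$ off $E$. The matrix $V$ is $O(\delta^\infty)$ with all its derivatives, and by (W1) so is $u$. Extended by zero, both are smooth and vanish to infinite order on $E$. On $\{\delta\ge3\delta_1\}$ we have $V=0$ and $u=(1,0)$. In particular, the dynamic boundary conditions hold.
\end{proof}

\section{Approximate impulse controllability}
We write $\boldsymbol\psi=(\psi,\psi_\Gamma)$, and $\langle\cdot,\cdot\rangle$ for the inner product of $\mathbb L^2$.

\begin{definition}
System \eqref{ctrl} is \emph{approximately controllable} at time $T$ if, for every initial state, the final states $\boldsymbol\psi(T)$ obtained with $h\in L^2(\omega;\R^2)$ are dense in $\mathbb L^2$. It is \emph{null approximately controllable} if, for every initial state, $0$ belongs to their closure.
\end{definition}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $U$ solve \eqref{free} with the potential $\widetilde V(t,x)=V(T-t,x)^{\mathsf T}$. The function $t\mapsto\langle\boldsymbol\psi(t),U(T-t)\rangle$ is constant on each side of $\tau$. Hence
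\begin{equation}\label{dual}
\langle\boldsymbol\psi(T),U(0)\rangle=\langle\boldsymbol\psi(0),U(T)\rangle+\int_\omega h\cdot u(T-\tau)\dd x .
\end{equation}
Further impulses add similar terms, and a distributed control $g$ adds the term $\iint_{Q_T}g(t,x)\cdot u(T-t,x)\dd x\dd t$.

(i) Let $U(0)$ be orthogonal to all the states reachable from $0$. By \eqref{dual}, $u(T-\tau)=0$ on $\omega$. By \eqref{obs}, $u(T-\tau)=0$ on $\Omega$. As $U(T-\tau)\in\mathbb H^1$, its boundary component vanishes too. Backward uniqueness gives $U(0)=0$, which proves the density.

(ii) Let $\varepsilon'>0$ be small. Apply Theorem \ref{thm1}(ii) on $(\varepsilon',T-\varepsilon')\times\Omega$, with an exceptional set of measure less than $\varepsilon\varepsilon'$. Extend the solution by $(1,0)$ and the potential by $0$. By Fubini's theorem, at some time within $\varepsilon'$ of $T-\tau$, the section of the compact zero set fills $\Omega$ up to measure less than $\varepsilon$. Translate in time so that this time becomes $T-\tau$. Take the resulting potential as $\widetilde V$, and let $E$ be the image of the translated compact set under $t\mapsto T-t$. For small $\varepsilon'$, both bounds on the measure of $E$ hold.

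All the control terms in \eqref{dual} now vanish, while $U(0)=U(T)$ equals $(1,0)$ in $\Omega$ and on $\Gamma$. This is the stated conservation of mass. An initial state with nonzero mass can therefore not be steered arbitrarily close to $0$.
\end{proof}

\section{Conclusions and Remarks}
For two weakly coupled heat equations in dimension $n\ge2$, approximate controllability from every set of positive measure, for all bounded potentials, holds when the ratio of the diffusivities is close to $1$ and fails when it is large. The loss in the frequency inequality \eqref{freq}, which plays no role for open sets, thus reflects an actual obstruction for measurable ones.

Several questions remain open. We do not treat the range $\kappa_*<\kappa<\kappa^*$, and we do not know whether a single critical ratio separates the two behaviors. Section 3 applies also when $n=1$, but Lemma \ref{tube} needs a direction orthogonal to the radius, so large ratios in dimension one are not covered. Finally, the potential in our example depends on time and is built together with the solution. It would be interesting to know whether a time-independent potential can have the same effect.

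\begin{thebibliography}{99}

\bibitem{Al} S. Alinhac, Non-unicit\'e pour des op\'erateurs diff\'erentiels \`a caract\'eristiques complexes simples, \emph{Ann. Sci. \'Ecole Norm. Sup.} 13 (1980), 385--393.

\bibitem{AEWZ} J. Apraiz, L. Escauriaza, G. Wang and C. Zhang, Observability inequalities and measurable sets, \emph{J. Eur. Math. Soc.} 16 (2014), 2433--2475.

\bibitem{BT} C. Bardos and L. Tartar, Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques questions voisines, \emph{Arch. Rational Mech. Anal.} 50 (1973), 10--25.

\bibitem{BW} J. Bourgain and T. Wolff, A remark on gradients of harmonic functions in dimension $\ge3$, \emph{Colloq. Math.} 60/61 (1990), 253--260.

\bibitem{BP} R. Buffe and K. D. Phung, Observation estimate for the heat equations with Neumann boundary condition via logarithmic convexity, arXiv:2105.12977.

\bibitem{CL} X. Chen and K. Le Balc'h, Observability from measurable sets for strongly coupled parabolic systems, arXiv:2610.31876.

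\bibitem{CEMZ} S. E. Chorfi, G. El Guermai, L. Maniar and W. Zouhair, Impulse null approximate controllability for heat equation with dynamic boundary conditions, arXiv:2202.13732.

\bibitem{CEMZ2} S. E. Chorfi, G. El Guermai, L. Maniar and W. Zouhair, Finite-time stabilization and impulse control of heat equation with dynamic boundary conditions, arXiv:2212.10342.

\bibitem{DP} L. Desvillettes and K. D. Phung, Exponential decay toward equilibrium via log convexity for a degenerate reaction-diffusion system, \emph{J. Differential Equations} 338 (2022), 227--255.

\bibitem{EFV} L. Escauriaza, F. J. Fern\'andez and S. Vessella, Doubling properties of caloric functions, \emph{Appl. Anal.} 85 (2006), 205--223.

\bibitem{EMZ} L. Escauriaza, S. Montaner and C. Zhang, Observation from measurable sets for parabolic analytic evolutions and applications, \emph{J. Math. Pures Appl.} 104 (2015), 837--867.

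\bibitem{FWYZ} X. Fu, G. Wang, H. Yu and X. Zhu, Observability from measurable sets for strongly coupled parabolic systems via single-component observation, arXiv:2604.13599.

\bibitem{Ho} L. H\"ormander, \emph{Linear Partial Differential Operators}, Springer, Berlin, 1963.

\bibitem{LM} A. Logunov and E. Malinnikova, Quantitative propagation of smallness for solutions of elliptic equations, \emph{Proceedings of the ICM, Rio de Janeiro 2018}, Vol. III, 2391--2411.

\bibitem{MMS} L. Maniar, M. Meyries and R. Schnaubelt, Null controllability for parabolic equations with dynamic boundary conditions, \emph{Evol. Equ. Control Theory} 6 (2017), 381--407.

\bibitem{Na} J. Nash, $C^1$ isometric imbeddings, \emph{Ann. of Math.} 60 (1954), 383--396.

\bibitem{Ph} K. D. Phung, Carleman commutator approach in logarithmic convexity for parabolic equations, \emph{Math. Control Relat. Fields} 8 (2018), 899--933.

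\bibitem{Pl} A. Pli\'s, A smooth linear elliptic differential equation without any solution in a sphere, \emph{Comm. Pure Appl. Math.} 14 (1961), 599--617.

\bibitem{Po} C.-C. Poon, Unique continuation for parabolic equations, \emph{Comm. Partial Differential Equations} 21 (1996), 521--539.

\bibitem{WZ} M. Wang and C. Zhang, Observability from measurable sets for heat equations with bounded space-time potentials, arXiv:2611.16811.

\bibitem{Wo} R. Wongkew, Volumes of tubular neighbourhoods of real algebraic varieties, \emph{Pacific J. Math.} 159 (1993), 177--184.

\bibitem{Zh} X. Zhu, Observability from measurable sets for one-dimensional heat equations with bounded spacetime potentials, arXiv:2610.05704.

\end{thebibliography}
\end{document}
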